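# Learning to Decide with AI Assistance without Outcome Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When the confidence of an AI model is aligned with that of the decision maker it assists, she can quickly learn to make optimal decisions, provided that she is told the outcome of every case. We ask what she can learn if she is never told any outcome. We answer this question for binary predictions and binary decisions, when the AI confidence is aligned and calibrated.

From the two confidence values alone, she can come within $(5\sqrt5-11)/2\approx 0.0902$ of the accuracy of the optimal policy, and no learner can guarantee a smaller gap. We determine this constant for every utility function. We then show that the minimax regret at time step $t$ exceeds it by $\Theta(|\mathcal H|/t)$, where $\mathcal H$ is the set of human confidence values, even if the AI confidence is continuous. With a different parameter, the same algorithm errs with probability at most $2e^*(1-e^*)+2\sqrt{|\mathcal H|/t}$, where $e^*$ is the error of the optimal policy. It thus attains the Cover–Hart nearest neighbor bound without using a label. The first term is optimal, and the second is optimal up to a constant factor.

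## 1 Introduction

A decision maker assisted by an AI model has to work out how to weigh the model's confidence against her own. Corvelo Benz and Gomez-Rodriguez (2023) showed that calibration of the model does not make this easy. They proposed a second requirement, *alignment*: the probability of a positive outcome should be nondecreasing in both confidence values. Corvelo Benz, Straitouri and Gomez-Rodriguez (2026) then showed that, under alignment, she can learn the optimal policy with regret $O(\sqrt{|\mathcal H|\,T\log T})$ over $T$ interactions.

Their learner observes the outcome after every decision. However, many experts hand a case on and never hear of it again. The model may have been calibrated by its developer, but nobody has data relating this particular expert's confidence to outcomes. All she accumulates is a record of how confident she was and how confident the model was. In this paper, we determine what that record is worth.

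**Our contributions.** We first prove a lower bound, explicit for every utility function, on the regret per interaction of any learner who sees no outcomes. For accuracy, it equals $(5\sqrt5-11)/2\approx0.09$. If calibration or either of the two monotonicity conditions in alignment is dropped, the bound approaches $0.5$ as $|\mathcal H|$ grows, which is the guarantee of a coin toss.

We then give a greedy algorithm that attains the lower bound. The AI confidence fixes how many positive decisions to take, and the human confidence determines which cases receive them. The regret at step $t$ exceeds the optimal constant by $O(|\mathcal H|/t)$, and this rate is optimal. We assume nothing about how the two confidence values depend on each other.

Finally, we show that a different choice of quota gives, in the limit, at most twice the optimal error. If the two confidence values jointly determine the outcome, the minimax expected number of mistakes is $\Theta(\sqrt{|\mathcal H|\,T})$. On such instances, learning without feedback meets the regret bound above, which was obtained with full feedback.

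**Further related work.** Our work is related to ecological inference, robust aggregation, and learning from unlabeled data.

The closest formulation is that of Manski (2018). There, a clinician knows a risk assessment and the conditional distribution of an additional attribute, but not how that attribute affects risk. Monotonicity is a classical identifying restriction (Manski and Pepper, 2000), and the two-hypothesis calculation in our lower bounds is standard in minimax-regret treatment choice (Manski, 2007). To our knowledge, the worst-case value under alignment had not been determined. Nor was it known to be attainable when the conditional distribution is unknown and cannot be estimated.

In robust aggregation, Arieli, Babichenko and Smorodinsky (2018) obtain the related constant $(5\sqrt5-11)/8$ for a different problem, with squared loss and Blackwell-ordered experts. Pan, Chen and Kong (2023) show that aggregating two recommendations has minimax regret $1/2$ under arbitrary dependence, and improve on this under conditional independence. Peng, Garg and Kleinberg (2025) prove an impossibility result for fixed rules that combine calibrated predictions. Guo, Li and Mu (2026) learn to compete with a robust benchmark defined by calibration constraints, and Kong et al. (2026) use a calibrated reference to improve a model without labels. Byun and Wilder (2026) and Alonso, Gan and Hu (2026) study guaranteed gains from an AI of uncertain quality. We allow arbitrary dependence between the confidence values and compete with the optimal policy itself.

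Label-free methods for combining classifiers typically rely on conditional independence (Dawid and Skene, 1979; Parisi et al., 2014). Recovering a monotone relation by matching quantiles is the idea behind uncoupled isotonic regression (Carpentier and Schlüter, 2016; Rigollet and Weed, 2019). Our policies apply this idea conditionally on the AI confidence.

## 2 Learning to Decide without Outcome Feedback

In this section, we first describe the decision making task. Then, we show how much regret is unavoidable when outcomes are never observed. All proofs are in Appendix A.

### 2.1 AI-Assisted Decision Making with Aligned and Calibrated Confidence

We use the setting of Corvelo Benz et al. (2026). Each case has a human confidence $H\in\mathcal H=\{1,\dots,k\}$, an AI confidence $B\in[0,1]$, and a label $Y\in\{0,1\}$. Only the order of the human confidence values matters. Let $\eta(h,b)=P(Y=1\mid H=h,B=b)$. Unless stated otherwise, an *instance* is a distribution of $(H,B,Y)$ with two properties:

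- **Perfect alignment:** $\eta$ has a version that is nondecreasing in $h$ and in $b$.
- **Calibration:** $P(Y=1\mid B)=B$.

A nondecreasing function on a subset of $\mathcal H\times[0,1]$ extends to the whole set by taking suprema. It is therefore enough to specify $\eta$ at the values of $B$ that occur.

A decision $a\in\{0,1\}$ has utility $u(a,y)$, where $u(1,1)>u(0,1)$ and $u(0,0)>u(1,0)$. Put
$$\Delta=u(1,1)-u(0,1)+u(0,0)-u(1,0),\qquad c=\frac{u(0,0)-u(1,0)}{\Delta}\in(0,1).$$
The expected gain from deciding $1$ rather than $0$ is $\Delta(\eta-c)$, so the optimal policy is $\mathbb I[\eta>c]$. We measure regret in units of $\Delta$. For accuracy, $c=1/2$ and $\Delta=2$, so the loss in accuracy is twice the regret.

Cases $(H_t,B_t,Y_t)$ are drawn independently from an unknown instance. A *learner* chooses $A_t$, possibly at random, from $(H_s,B_s)_{s\le t}$ alone. Its regret at step $t$ and its cumulative regret are
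$$r_t=\mathbb E\big[(\eta_t-c)_+-(\eta_t-c)A_t\big],\qquad \mathbb E[R(T)]=\sum_{t=1}^T r_t,\tag{1}$$
where $\eta_t=\eta(H_t,B_t)$. We write $r(\pi)$ for the regret per step of a fixed policy $\pi$.

### 2.2 Limits of Learning without Outcome Feedback

Ignoring both confidence values and deciding $1$ with probability $1-c$ gives $r_t\le c(1-c)$. To improve substantially on this, one needs all of our assumptions, and one needs to learn.

**Proposition 1.** *Let $k\ge3$. Suppose that one of calibration, monotonicity in $h$, and monotonicity in $b$ is dropped. Alternatively, suppose that all three hold but the policy must be fixed in advance. Then, for every learner and every $T$, some instance has $\mathbb E[R(T)]\ge(1-2/k)\,c(1-c)\,T$.*

Even under all the assumptions, some ambiguity remains. Fix an AI confidence $b$ and numbers $0\le\ell<c<p\le1$ with $\ell\le b\le p$. Consider three human confidence values and two possible worlds:

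| | low | middle | high |
|---|---|---|---|
| probability given $B=b$ | $1-\frac bp$ | $\frac bp+\frac{1-b}{1-\ell}-1$ | $1-\frac{1-b}{1-\ell}$ |
| $\eta$ in world $+$ | $0$ | $p$ | $p$ |
| $\eta$ in world $-$ | $\ell$ | $\ell$ | $1$ |

Both worlds are aligned and calibrated, and they produce the same observations. Yet they call for opposite decisions at the middle value. This leads us to define
$$\rho(b)=\max_{\ell,p}\left(\frac bp+\frac{1-b}{1-\ell}-1\right)\frac{(p-c)(c-\ell)}{p-\ell},\qquad \rho^*=\max_{b\in[0,1]}\rho(b),\tag{2}$$
where $(\ell,p)$ ranges over the pairs just described.

**Theorem 2.** *Let $c_0=\min(c,1-c)$ and $\varphi=(1+\sqrt5)/2$. Then*
$$\rho^*=\begin{cases}c_0(1-\sqrt{c_0})^2&\text{if }c_0\le\varphi^{-2},\\ (1-c_0)\,\varphi^{-5}&\text{if }c_0\ge\varphi^{-2}.\end{cases}$$
*Moreover, the following hold for every $T$ and every learner, even one who is told the distribution of $(H,B)$.*

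*(a) If $k\ge2$, some instance has $\mathbb E[R(T)]\ge\rho^*T$.*

*(b) For every distribution of $B$ on at most $k/3$ values, some instance with that distribution has $\mathbb E[R(T)]\ge\mathbb E[\rho(B)]\,T$.*

*(c) For every $\epsilon>0$ and all $k$ large enough in terms of $\epsilon$ and $c$, some instance has $\mathbb E[R(T)]\ge(\rho^*-\epsilon)T$, even if the values $P(Y=1\mid H=h)$ must be strictly increasing and are told to the learner.*

For accuracy, the unavoidable loss is $2\rho^*=\varphi^{-5}=(5\sqrt5-11)/2$. Part (c) says that, for large $k$, calibrating the human as well does not reduce it.

## 3 Optimal Learning under Perfect Alignment

In this section, we first match the lower bound with a policy that depends on the distribution of $(H,B)$. Then, we give an algorithm that does as well without knowing this distribution. Finally, we turn to instances in which the optimal policy is accurate.

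### 3.1 Optimal Quota Policy

A *quota* is a measurable function $q:[0,1]\to[0,1]$. Among the cases with $B=b$, the *quota policy* $\pi_q$ decides $1$ for the fraction $q(b)$ with the highest human confidence. It randomizes at the boundary value of $h$ if necessary.

For fixed $b$ and a number $q\in[0,1]$, let
$$L_+(q)=\max_{\max(b,c)\le p\le1}\Big(\frac bp-q\Big)_+(p-c),\qquad L_-(q)=\max_{0\le\ell\le\min(b,c)}\Big(\frac{1-b}{1-\ell}-1+q\Big)_+(c-\ell).\tag{3}$$
These measure the cost of a quota that is too small or too large, respectively. Both are continuous in $(b,q)$, and $L_+(1)=L_-(0)=0$. Hence $L_+(q)=L_-(q)$ has a smallest solution $q^*(b)$, which is measurable in $b$.

**Theorem 3.** *On every instance, $r(\pi_{q^*})\le\mathbb E[\rho(B)]\le\rho^*$.*

### 3.2 An Efficient Algorithm for Learning without Outcomes

Following $\pi_q$ requires the distribution of $H$ given $B=b$. This distribution may vary arbitrarily with $b$, and no value of $b$ need ever occur twice, so it cannot be estimated at any uniform rate.

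Algorithm 1 does not estimate it. Each observed case contributes a budget of $q(b)$ positive decisions. The budget may be spent on that case or on cases that come later in the order of AI confidence. Cases draw on the budget in decreasing order of human confidence. This is the greedy rule for a polymatroid (Edmonds, 1970), although our analysis does not rely on that fact.

---

**Algorithm 1: Learning without Outcome Feedback**

**Input:** a quota $q$. At each time step $t$:

1. Observe the current confidence values. Sort all $t$ observed pairs, including the current one, by increasing AI confidence, breaking ties uniformly at random. Call the result $(h_1,b_1),\dots,(h_t,b_t)$.
2. Set $\alpha_1=\dots=\alpha_t=0$. Throughout, let $D_j=\sum_{i\le j}\big(q(b_i)-\alpha_i\big)$.
3. For each $i$, in decreasing order of $h_i$ and with larger $i$ first among ties, set $\alpha_i\leftarrow\min\{1,\ \min_{j\ge i}D_j\}$.
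4. If the current case is in position $i$, decide $1$ with probability $\alpha_i$.

---

**Theorem 4.** *For every quota $q$ and every perfectly aligned distribution, calibrated or not, Algorithm 1 satisfies $r_t\le r(\pi_q)+\sqrt{k/t}$.*

The proof has two steps. First, by alignment, the boundary of each level set of $\eta$ is a staircase with at most $k$ steps. We show that the number of cases in the level set that the algorithm rejects is at most a sum of $k$ maxima of random walks, one for each step. Second, we bound the expectation of each maximum by the corresponding quantity for $\pi_q$, plus a fluctuation term.

The fluctuation term is large only if $\eta$ changes sharply near the quota. For $q=q^*$, such a change keeps the instance away from the worst case. The two effects offset each other and give a faster rate.

**Theorem 5.** *On every instance, Algorithm 1 with quota $q^*$ satisfies*
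$$r_t\le\min\left\{\mathbb E[\rho(B)]+\sqrt{\frac kt},\ \ \rho^*+\frac{k}{2(\rho^*)^2\,t}\right\}.$$
*Conversely, there are $k_0,\beta>0$ depending only on $c$ such that, for $T\ge k\ge k_0$, every learner has $r_T\ge\rho^*+\beta k/T$ on some instance, and $\mathbb E[R(T)]\ge\rho^*T+\beta k$ on some instance.*

For a fixed utility function and $t\ge k\ge k_0$, the minimax regret at step $t$ is therefore
$$\rho^*+\Theta(k/t).$$
Summing the upper bound gives $\mathbb E[R(T)]\le\rho^*T+O(k\log(2T/k))$ for $T\ge k$.

**Remark.** Algorithm 1 needs neither the horizon nor a binning of the AI confidence. Step $t$ takes $O(t\log t)$ operations if the values $D_j$ are kept in a range-minimum tree. If $B$ takes values in a finite set $\mathcal B$, the upper bounds hold with $\min(k,|\mathcal B|)$ in place of $k$.

### 3.3 Learning When the Optimal Policy Is Accurate

The quota $q^*$ protects against noisy instances. If the two confidence values together predict the label well, it is better to take the model literally and use $q(b)=b$. Let the utility be accuracy, and let $e^*=\mathbb E[\min(\eta,1-\eta)]$ be the error of the optimal policy.

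**Theorem 6.** *On every instance, Algorithm 1 with quota $q(b)=b$ satisfies*
$$P(A_t\ne Y_t)\le2e^*(1-e^*)+2\sqrt{k/t}.$$
*Both terms are tight in the following sense.*

*(a) Let $k\ge2$, and suppose that a learner's error tends to $0$ on every instance with $e^*=0$. Then, for every $e\in[0,1/2]$, its error tends to $2e(1-e)$ on some instance with $e^*=e$.*

*(b) For $T\ge k\ge3$, every learner makes $\Omega(\sqrt{kT})$ expected mistakes on some instance with $e^*=0$.*

The expression $2e^*(1-e^*)$ is the bound of Cover and Hart (1967) on the limiting error of the nearest neighbor rule, which is given the label of every past case.

## 4 Numerical Illustration

In this section, we evaluate the formulas above for accuracy. The maxima in Eq. 3 are attained at $p=\sqrt{bc/q}$ and $1-\ell=\sqrt{(1-b)(1-c)/(1-q)}$, clipped to their ranges. The table gives worst-case losses in percentage points relative to the optimal policy.

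| AI confidence $b$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| quota $q^*(b)$ | 0.500 | 0.641 | 0.775 | 0.873 | 0.944 |
| loss of $\pi_{q^*}$ | 8.6 | 8.7 | 9.0 | 7.6 | 4.5 |
| loss of following the AI | 50 | 40 | 30 | 20 | 10 |

For example, among the cases where the model reports $0.8$, the decision maker should overrule it on the $12.7\%$ where her own confidence is lowest.

In the hardest instance, the model always reports $0.691$, and the human is confident on a fraction $1/\varphi\approx0.618$ of the cases. Either her confidence carries no information, or all those cases are positive and the others are positive with probability $0.191$.

## 5 Discussion and Limitations

In this section, we discuss the scope of the results and some questions they leave open.

**Assumptions.** The learner cannot verify calibration or alignment without labels. Appendix B shows that the guarantee of the minimax quota degrades by at most the sum of the calibration error and the maximum alignment error. Monotonicity in $h$, which the full-feedback guarantee of Corvelo Benz et al. (2026) does not use, is essential here by Proposition 1.

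**Choice of benchmark.** Staying close to the optimal policy does not imply always beating the AI alone. If the human confidence is uninformative, following the AI is optimal and overruling it is costly. Theorem 2 quantifies this conflict.

**Open questions.** We determine the order of the second term in the regret at each step. For cumulative regret, the second term lies between orders $k$ and $k\log(2T/k)$, and we do not close this gap. Also, a particular distribution of $(H,B)$ may allow regret below $\mathbb E[\rho(B)]$. It would be interesting to know how much of that advantage can be learned.

## 6 Conclusions

We have shown that a decision maker assisted by an aligned and calibrated AI model can learn without observing outcomes. She can guarantee an accuracy within about nine percentage points of optimal or, with another quota, an error within a factor of two of optimal. Neither guarantee can be improved, and neither depends on the number of AI confidence values.

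## A Proofs

Each lower bound is proved on average over a random instance, and so holds for some instance. We use two devices repeatedly.

*Reflection.* Replacing $(Y,A,B,c)$ by $(1-Y,1-A,1-B,1-c)$ and reversing the order of $\mathcal H$ preserves alignment, calibration and regret.

*Stacking.* A *column* with confidence $b$ is a distribution on consecutive human confidence values, together with a nondecreasing function $\eta$ on them whose mean is $b$. Given columns with confidences $b_1<\dots<b_n$, place them on disjoint ranges of $\mathcal H$, with lower ranges for larger confidences. Set $\eta(h,b_j)=0$ below the range of column $j$, and $\eta(h,b_j)=1$ above it. As $j$ increases, a fixed $h$ is first below the range, then inside it for at most one $j$, and then above it. Thus $\eta$ is nondecreasing in both arguments, and any distribution over the columns gives an instance.

### A.1 Proof of Proposition 1

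Suppose that, given the learner's information, $\eta_t=1$ with probability $b$ and $\eta_t=0$ otherwise. Then either decision has expected regret at least
$$w(b)=\min\{b(1-c),(1-b)c\}\ge c(1-c)-|b-c|.$$

*Without calibration.* Fix the distribution of $(H,B)$. Let $\eta\equiv1$ with probability $c$, and $\eta\equiv0$ otherwise. Each step has regret at least $w(c)=c(1-c)$.

*Without monotonicity in $h$.* By reflection, assume $c\le1/2$. Let $j=\lceil ck\rceil$ and $B\equiv j/k$. Let $H$ be uniform, and let $\eta$ be the indicator of a uniformly random $j$-element subset of $\mathcal H$. Each step has regret at least
$$w(j/k)=c(1-j/k)\ge c(1-c-1/k)\ge(1-2/k)\,c(1-c).$$

For the remaining claims, define a *shift column* with confidence $b$ on $J+1$ values as follows. Draw $\sigma$ uniformly from $\{1,\dots,J\}$ once. Each case then has $Y\sim\mathrm{Bernoulli}(b)$ and $H=\sigma+Y$, so that $\eta(h)=\mathbb I[h>\sigma]$. On the first visit to this column, each $h\in\{2,\dots,J\}$ has probability $1/J$. Given such an $h$, we have $\eta=1$ with probability $b$. The first visit therefore has expected regret at least
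$$(1-1/J)\,w(b).\tag{4}$$

*With a fixed policy.* Use one shift column with $b=c$ and $J=k-1$. Eq. 4 then applies at every step, and $1/(k-1)<2/k$.

*Without monotonicity in $b$.* Use $N$ equally likely, independent shift columns with $J=k-1$, all on the same values of $h$. Give them distinct confidences within $\epsilon$ of $c$. Each step $t\le T$ is a first visit with probability at least $1-T/N$. The claim follows from Eq. 4 for large $N$ and small $\epsilon$. ∎

### A.2 Proof of Theorem 2

Write
$$m=\frac bp+\frac{1-b}{1-\ell}-1,\qquad \kappa=\frac{(p-c)(c-\ell)}{p-\ell}.$$
The product $m\kappa$ is nonnegative and tends to $0$ as $\ell\to c$ or $p\to c$. Hence the maximum defining $\rho(b)$ is attained.

*The value of $\rho^*$.* For fixed $(\ell,p)$, the quantity $m$ is affine in $b\in[\ell,p]$, so it is largest at $b=p$ or at $b=\ell$. Reflection exchanges these two cases. For $b=p$, put $X=1-\ell$, $Z=c-\ell$ and $z=p-\ell\in(Z,X]$. Then
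$$m\kappa=\frac ZX\cdot\frac{(X-z)(z-Z)}{z}=\frac ZX\Big(X+Z-z-\frac{XZ}z\Big)\le\frac ZX\big(\sqrt X-\sqrt Z\big)^2,$$
with equality at $z=\sqrt{XZ}$.

As $\ell$ varies, $s=\sqrt{Z/X}$ ranges over $(0,\sqrt c\,]$, and $X=(1-c)/(1-s^2)$. The maximum over the case $b=p$ is thus
$$G(c)=(1-c)\max_{0<s\le\sqrt c}\frac{s^2(1-s)}{1+s}.$$
The logarithmic derivative of the last fraction is $2/s-2/(1-s^2)$. So the fraction increases until $s=1/\varphi$, where it equals $\varphi^{-5}$, and then decreases. Hence $G(c)=c(1-\sqrt c)^2$ for $c\le\varphi^{-2}$, and $G(c)=(1-c)\varphi^{-5}$ otherwise.

We have $\rho^*=\max\{G(c),G(1-c)\}$. For $c\le1/2$, $G(1-c)=c\varphi^{-5}$. This is at most $G(c)$, because $(1-\sqrt c)^2\ge\varphi^{-4}$ in the first regime and $1-c\ge c$ in the second. Thus $\rho^*=G(c_0)$, as claimed.

*Parts (a) and (b).* In the column of Section 2.2, choose world $+$ with probability $(c-\ell)/(p-\ell)$. The world is independent of all observations. At the middle value, deciding $0$ costs $p-c$ in world $+$, and deciding $1$ costs $c-\ell$ in world $-$. Both decisions have expected regret $\kappa$. Every visit to the column therefore has expected regret at least $m\kappa$.

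For (b), stack one such column for each value of $B$, with maximizing $(\ell,p)$ and independent worlds. For (a), use a single column attaining $\rho^*$ with $b\in\{\ell,p\}$. One of its three values has probability zero, so two values suffice. We call this the *extremal column*.

*Part (c).* By reflection, assume $c\le1/2$. By the calculation above and continuity, there are $0<\ell<c<p<1$ such that $y=(1-p)/(1-\ell)$ satisfies $y\kappa\ge\rho^*-\epsilon/2$. Give the cells $(i,j)\in\{1,\dots,k\}^2$ probabilities proportional to the following weights.

| cell | weight | $\eta$ in world $+$ | $\eta$ in world $-$ |
|---|---|---|---|
| $(1,1)$ | $y(p-\ell)/\ell$ | $0$ | $\ell$ |
| other cells with $i+j\le k$ | $k^{-2}$ | $\ell$ | $\ell$ |
| $i+j=k+1$ | $y$ | $p$ | $\ell$ |
| $i+j=k+2$ | $1-y$ | $p$ | $1$ |
| $i+j\ge k+3$ | $k^{-2}$ | $1$ | $1$ |

Both functions $\eta$ are nondecreasing. In both worlds, the mean of $\eta$ given $i=1$ is $\mu_1=\ell$. Since $y\ell+1-y=p$, the mean given $i\ge2$ is, in both worlds,
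$$\mu_i=\frac{p+k^{-2}\big((k-i)\ell+i-2\big)}{1+k^{-2}(k-2)}.$$
We have $\mu_1<\mu_2<\dots<\mu_k$. By symmetry, the mean given $j$ is $\mu_j$.

Set $H=i$ and $B=\mu_j$. The two worlds are now instances with the same distribution of $(H,B)$ and the same values $P(Y=1\mid H=i)=\mu_i$. Randomize the world as before. Each cell with $i+j=k+1$ has expected regret $\kappa$, and the total probability of these cells tends to $y$ as $k\to\infty$. ∎

### A.3 Proof of Theorem 3

Given $B=b$, arrange the cases along $(0,1)$ in decreasing order of $H$, giving each value an interval whose length is its conditional probability. Let the *profile* $f_b(s)$ be the value of $\eta$ at position $s$. By alignment, $f_b$ is nonincreasing. By calibration, $\int_0^1f_b=b$ for almost every $b$.

The policy $\pi_q$ decides $1$ on the positions $s\le q(b)$. Hence $r(\pi_q)=\mathbb E[\Gamma(q(B),f_B)]$, where
$$\Gamma(q,f)=\int_q^1(f-c)_+\,ds+\int_0^q(c-f)_+\,ds.\tag{5}$$
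The theorem follows from the next two lemmas.

**Lemma 7.** *For $q=q^*(b)$, we have $L_+(q)=L_-(q)=\rho(b)$.*

*Proof.* Let $L$ be the common value. For every pair $(\ell,p)$ allowed in Eq. 2,
$$m=\Big(\frac bp-q\Big)+\Big(\frac{1-b}{1-\ell}-1+q\Big)\le\frac L{p-c}+\frac L{c-\ell}=\frac L\kappa.$$
Thus $0\le\rho(b)\le L$. If $L>0$, the maximizers in Eq. 3 satisfy $\ell<c<p$ and give equality. ∎

**Lemma 8.** *Let $f:(0,1)\to[0,1]$ be nonincreasing with integral $b$. Then $\Gamma(q,f)\le\max\{L_+(q),L_-(q)\}$. More precisely, if the first integral in Eq. 5 is positive and $x$ is the length of $\{f>c\}$, then*
$$\Gamma(q,f)+S\le L_+(q),\qquad\text{where}\quad S=\frac1x\int_0^q\!\!\int_q^x\big(f(s)-f(s')\big)\,ds'\,ds\ge0.\tag{6}$$

*Proof.* Since $f$ is monotone, at most one integral in Eq. 5 is positive. Reflection replaces $f(s)$ by $1-f(1-s)$ and $q$ by $1-q$. It exchanges the two integrals, and it exchanges $L_+$ and $L_-$. So it suffices to prove Eq. 6.

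In that case, $x>q$ and $\Gamma(q,f)=\int_q^x(f-c)$. Let $\bar f=\frac1x\int_0^xf>c$. Then
$$(x-q)(\bar f-c)-\Gamma(q,f)=\frac{x-q}x\int_0^qf-\frac qx\int_q^xf=S.$$
Put $p=\min(1,b/x)$. We have $p\ge\bar f>c$, $p\ge b$ and $x\le b/p$. Therefore $(x-q)(\bar f-c)\le(b/p-q)(p-c)\le L_+(q)$. ∎

### A.4 Proof of Theorem 4

Write $q_i=q(b_i)$ and $D_0=0$. We first prove a deterministic property of the allocation.

**Lemma 9.** *The final allocation satisfies $\sum_i\alpha_i=\sum_iq_i$. Further, let $\tau_1\ge\dots\ge\tau_t$ belong to $\{1,\dots,k+1\}$. Put $z_i=\mathbb I[h_i\ge\tau_i]$ and $I_\tau=\{i:\tau_i=\tau\}$. Then*
$$\sum_{i=1}^tz_i(1-\alpha_i)\le\sum_{\tau=1}^k\ \max_{I}\ \sum_{i\in I}(z_i-q_i),$$
*where $I$ ranges over the initial segments of the interval $I_\tau$, including the empty one.*

*Proof.* During step 3, each $D_j$ can only decrease, and it stays nonnegative. If $\alpha_i<1$, then just after $i$ is processed, $D_{j(i)}=0$ for some $j(i)\ge i$. Every index up to $j(i)$ that is processed later receives zero. So, at the end,
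$$D_{j(i)}=0,\qquad\text{and}\qquad\alpha_{i'}=0\ \text{ whenever }i'\le j(i)\text{ and }h_{i'}<h_i.\tag{7}$$

Let $j\ge0$ be the largest index with $D_j=0$. By Eq. 7, $\alpha_i=1\ge q_i$ for every $i>j$. Hence $D_t\le0$, and so $D_t=0$. This is the first claim.

Call $i$ a *miss* if $z_i=1$ and $\alpha_i<1$. For a miss $i$, let $s(i)$ be the first index of $I_{\tau_i}$. Let $W$ be the union of the intervals $[s(i),j(i)]$ over all misses.

If $i'\in[s(i),j(i)]$ and $z_{i'}=0$, then $h_{i'}<\tau_{i'}\le\tau_i\le h_i$, so $\alpha_{i'}=0$ by Eq. 7. Thus $z_{i'}(1-\alpha_{i'})=z_{i'}-\alpha_{i'}$ throughout $W$. Since $W$ contains every miss,
$$\sum_{i=1}^tz_i(1-\alpha_i)=\sum_{i\in W}(z_i-q_i)+\sum_{i\in W}(q_i-\alpha_i).$$
Each maximal run $[s,j]$ of consecutive indices in $W$ ends at some $j(i)$. It contributes $D_j-D_{s-1}=-D_{s-1}\le0$ to the last sum.

Finally, each interval forming $W$ starts at the first index of some $I_\tau$ with $\tau\le k$. Hence $W$ meets each $I_\tau$ in an initial segment. It does not meet $I_{k+1}$, which precedes the others. ∎

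**Lemma 10.** *Let $z_1,\dots,z_n$ be independent Bernoulli variables, let $q_1,\dots,q_n$ be constants, and let $d_i=\mathbb E[z_i]-q_i$. For every $\gamma>0$,*
$$\mathbb E\max_{0\le j\le n}\sum_{i\le j}(z_i-q_i)\le\sum_{i=1}^n\Big[(d_i)_++(\gamma-|d_i|)_+\Big]+\frac1{4\gamma}.$$

*Proof.* Let $\xi_i=z_i-\mathbb E[z_i]$. Then
$$\sum_{i\le j}(z_i-q_i)=\sum_{i:\,d_i>0}(z_i-q_i)+\sum_{i\le j:\,d_i\le0}(\xi_i-|d_i|)+\sum_{i>j:\,d_i>0}(-\xi_i-|d_i|).$$
The first sum has expectation $\sum_i(d_i)_+$. Since $-|d_i|\le-\gamma+(\gamma-|d_i|)_+$, the other two together are at most $\sum_i(\gamma-|d_i|)_++M_1+M_2$, where
$$M_1=\max_j\sum_{i\le j:\,d_i\le0}(\xi_i-\gamma),\qquad M_2=\max_j\sum_{i>j:\,d_i>0}(-\xi_i-\gamma).$$

Hoeffding's lemma gives $\mathbb E[e^{\lambda\xi_i}]\le e^{\lambda^2/8}$ for all real $\lambda$, so $\mathbb E[e^{8\gamma(\pm\xi_i-\gamma)}]\le1$. The exponentials of $8\gamma$ times these partial sums are therefore nonnegative supermartingales started at $1$, with time reversed for $M_2$. By Ville's maximal inequality, $P(M_1\ge x)$ and $P(M_2\ge x)$ are at most $e^{-8\gamma x}$. Each maximum thus has expectation at most $1/(8\gamma)$. ∎

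We now prove a stronger form of the theorem, which we also need for Theorem 5. For $v\in[0,1]$, let $g_b(v)=P(\eta(H,B)>v\mid B=b)$, which is the length of $\{f_b>v\}$. Define
$$\omega_\gamma(b)=\int_0^1\big(\gamma-|g_b(v)-q(b)|\big)_+\,dv\le\gamma.$$
We claim that, for every $\gamma>0$,
$$r_t\le r(\pi_q)+\mathbb E[\omega_\gamma(B)]+\frac k{4\gamma t}.\tag{8}$$
The theorem is the case $\gamma=\frac12\sqrt{k/t}$.

Condition on the AI confidence values and the tie-breaking. The $h_i$ are then independent, and $h_i$ has the distribution of $H$ given $B=b_i$. Fix $v$. Let $\tau_i$ be the least $h$ with $\eta(h,b_i)>v$, or $k+1$ if there is none. These numbers are fixed by the conditioning.

Monotonicity in $b$ makes $\tau_i$ nonincreasing in $i$. Monotonicity in $h$ gives $z_i=\mathbb I[\eta(h_i,b_i)>v]$, whose conditional mean is $g_{b_i}(v)$. Apply Lemma 9, and then Lemma 10 on each of the at most $k$ nonempty intervals $I_\tau$ with $\tau\le k$. Integrating over $v$ and removing the conditioning, we obtain
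$$\frac1t\,\mathbb E\sum_{i=1}^t\eta(h_i,b_i)(1-\alpha_i)\le\mathbb E\int_0^1\big(g_B(v)-q(B)\big)_+dv+\mathbb E[\omega_\gamma(B)]+\frac k{4\gamma t}.\tag{9}$$

The $t$ cases are exchangeable, so the position of the current case is uniform given the sorted list. The left side of Eq. 9 is therefore $\mathbb E[\eta_t(1-A_t)]$. For the same reason, the first claim of Lemma 9 gives $\mathbb E[A_t]=\mathbb E[q(B)]=\mathbb E[\pi_q]$.

The first term on the right of Eq. 9 equals $\mathbb E\int_{q(B)}^1f_B=\mathbb E[\eta(1-\pi_q)]$. By Eq. 1 and $\mathbb E[A_t]=\mathbb E[\pi_q]$,
$$r_t-r(\pi_q)=\mathbb E[\eta_t(1-A_t)]-\mathbb E[\eta(1-\pi_q)],$$
and Eq. 8 follows. Calibration was not used. ∎

### A.5 Proof of Theorem 5

*Upper bounds.* The first bound combines Theorems 3 and 4. For the second, take $\gamma=(\rho^*)^2/2$ in Eq. 8. It suffices to show that, for $q=q^*(b)$ and a profile $f=f_b$ with integral $b$,
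$$\Gamma(q,f)+\omega_\gamma(b)\le\rho^*.\tag{10}$$
This is immediate if $\Gamma(q,f)\le\rho^*-\gamma$, so assume the contrary. Reflection leaves $\omega_\gamma$ unchanged, since $\{f=v\}$ has length zero for all but countably many $v$. We may therefore also assume that the first integral in Eq. 5 is the positive one.

Use the notation of Lemma 8. We have $x-q\ge\Gamma(q,f)$. Eq. 3 gives $L_-(q)\le q$, so also
$$q\ge L_-(q)=L_+(q)\ge\Gamma(q,f).$$
Thus both $q$ and $x-q$ exceed $\rho^*-\gamma$, which exceeds $\gamma$.

Let $\delta=f(q-\gamma)-f(q+\gamma)$. Restrict the double integral in Eq. 6 to $s\le q-\gamma$ and $s'\ge q+\gamma$. Using $\rho^*\le1/4$, we get
$$S\ge(\rho^*-2\gamma)^2\,\delta=(\rho^*)^2(1-\rho^*)^2\,\delta\ge\gamma\delta.$$

On the other hand, $v<f(q+\gamma)$ implies $g_b(v)\ge q+\gamma$, and $v\ge f(q-\gamma)$ implies $g_b(v)\le q-\gamma$. So the integrand defining $\omega_\gamma(b)$ vanishes outside an interval of length $\delta$. Hence $\omega_\gamma(b)\le\gamma\delta\le S$. Lemmas 7 and 8 now give
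$$\Gamma(q,f)+\omega_\gamma(b)\le L_+(q)=\rho(b)\le\rho^*,$$
which is Eq. 10.

*Lower bound.* By Theorem 2, $\lambda=c(1-c)-\rho^*$ is positive. Choose an integer $J\ge2$ and $\epsilon\in(0,c_0)$, depending only on $c$, such that
$$(1-\epsilon)(1-1/J)\big(c(1-c)-\epsilon\big)\ge\rho^*+\lambda/2.$$
Let $k_0=J+3$. For $k\ge k_0$, put $n=\lfloor(k-2)/(J+1)\rfloor\ge k/(2J+6)$.

Stack the extremal column with $n$ shift columns on $J+1$ values each, all randomized independently. The shift columns have confidences within $\epsilon$ of $c$, and all $n+1$ confidences are distinct. Give each shift column probability $\epsilon/T$ and the extremal column the remainder, which is possible because $n\le T$.

Fix $t\le T$. If the current case is in the extremal column, its expected regret is at least $\rho^*$. If it is in a shift column, this is the first visit with probability at least $1-\epsilon$. On that event, the past carries no information about the column's shift, so Eq. 4 applies. The expected regret in a shift column is thus at least $\rho^*+\lambda/2$.

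On average over the instance, every $t\le T$ therefore satisfies
$$r_t\ge\rho^*+\frac{n\epsilon\lambda}{2T}.$$
Both claims follow with $\beta=\epsilon\lambda/(4J+12)$. ∎

### A.6 Proof of Theorem 6

*Upper bound.* Let $q(b)=b$. If $b\in\{0,1\}$, the policy $\pi_q$ makes no error. For $0<b<1$ and $f=f_b$, its conditional error is
$$\int_0^b(1-f)+\int_b^1f=2\Big(b-\int_0^bf\Big).$$
The product $\big(\mathbb I[s\le b]-f(s)\big)\big(f(s)-f(b)\big)$ is nonnegative for every $s$, and its first factor has integral zero. Hence $\int_0^bf\ge\int_0^1f^2$.

The error of $\pi_q$ is therefore at most $2\,\mathbb E[\eta(1-\eta)]$. As in Cover and Hart (1967), Jensen's inequality applied to $\min(\eta,1-\eta)$ bounds this by $2e^*(1-e^*)$. Differences in error are twice differences in regret, so Theorem 4 completes the proof.

*Part (a).* Let $B\equiv e$, and let $H=2$ with probability $e$ and $H=1$ otherwise. The instance with $Y=\mathbb I[H=2]$ has $e^*=0$, so $P(A_t\ne\mathbb I[H_t=2])\to0$. The same limit holds when $Y\sim\mathrm{Bernoulli}(e)$ is independent of $H$, because the observations have the same distribution. This second instance has $e^*=e$, and the learner's error on it tends to $2e(1-e)$.

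*Part (b).* We use Assouad's method. Let $n=\lfloor k/3\rfloor$ and $\epsilon=\frac18\sqrt{n/T}$. Stack $n$ equally likely columns with three values each and distinct confidences $b_j\in[1/3,2/3]$. An independent fair bit gives column $j$ one of two forms:

- probabilities $(1-b_j-\epsilon,\ \epsilon,\ b_j)$ and $\eta=(0,0,1)$;
- probabilities $(1-b_j,\ \epsilon,\ b_j-\epsilon)$ and $\eta=(0,1,1)$.

Every resulting instance has $e^*=0$. Consider two instances that differ only in bit $j$. The Kullback–Leibler divergence of one observation under the first form from one under the second is at most the $\chi^2$-divergence, which is
$$\frac{\epsilon^2}n\Big(\frac1{1-b_j}+\frac1{b_j-\epsilon}\Big)\le\frac{8\epsilon^2}n=\frac1{8T}.$$
By Pinsker's inequality, the distributions of the first $t-1\le T$ observations are within total variation distance $1/4$.

Under either instance, case $t$ is the middle value of column $j$ with probability $\epsilon/n$, independently of the past. Its label then equals the bit, so the learner errs with average probability at least $\frac12(1-\frac14)=\frac38$. Summing over $j$ and $t$ gives at least $\frac38\epsilon T=\frac3{64}\sqrt{nT}$ expected mistakes. ∎

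## B Learning without Outcome Feedback under Imperfect Alignment

In this section, we allow both assumptions to fail. Define the maximum alignment error and the expected calibration error by
$$\mathrm{MAE}=\sup_{h\le h',\,b\le b'}\big(\eta(h,b)-\eta(h',b')\big),\qquad\mathrm{ECE}=\mathbb E\,\big|P(Y=1\mid B)-B\big|.$$

**Proposition 11.** *For every distribution of $(H,B,Y)$, Algorithm 1 with quota $q^*$ satisfies*
$$r_t\le\mathbb E[\rho(B)]+\mathrm{MAE}+\mathrm{ECE}+\sqrt{k/t}.$$

*Proof.* The function
$$\tilde\eta(h,b)=\Big(\sup_{h'\le h,\,b'\le b}\eta(h',b')-\mathrm{MAE}/2\Big)_+$$
is nondecreasing, takes values in $[0,1]$, and differs from $\eta$ by at most $\mathrm{MAE}/2$. The decisions of the algorithm do not depend on $\eta$, and the integrand in Eq. 1 is $1$-Lipschitz in $\eta_t$. Replacing $\eta$ by $\tilde\eta$ thus changes $r_t$ by at most $\mathrm{MAE}/2$.

Let $\tilde f_b$ be the profile of $\tilde\eta$, and let $\nu(b)=\int_0^1\tilde f_b$. Then $\mathbb E|\nu(B)-B|\le\mathrm{ECE}+\mathrm{MAE}/2$. A suitable convex combination of $\tilde f_b$ with the constant $0$ or $1$ is nonincreasing, has integral $b$, and lies at $L_1$ distance $|\nu(b)-b|$ from $\tilde f_b$. Since $\Gamma(q,\cdot)$ is $1$-Lipschitz in $L_1$, Lemmas 7 and 8 give
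$$\Gamma(q^*(b),\tilde f_b)\le\rho(b)+|\nu(b)-b|.$$
Applying Theorem 4 to $\tilde\eta$ and adding the error terms proves the claim. ∎
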